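# Factor Models without Overlap: Inference under Arbitrary Missing Patterns when the Factors Are Asymmetric

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the missing entries of a large factor model can be imputed without any overlap or connectivity in the observation pattern. The factors are i.i.d., sub-Gaussian and independent of the pattern. Their number is known, and they are strong among the units observed in each period. The pattern may depend on the loadings in any way. Suppose that the identity is the only linear map that preserves the unknown distribution of the factors. Then, for every pattern with at least $m\ge\mathrm{polylog}(N+T)$ observations per unit and per period, all $NT$ common components can be estimated at the rate $m^{-1/2}$, up to logarithms. With independent errors and mild nondegeneracy and balance conditions, each imputed value is asymptotically normal with a feasible standard error. Conversely, if the distribution has a nontrivial linear symmetry, consistent imputation can fail with half of the entries observed. The estimator involves nonconvex optimization in general. A version of it runs in almost linear time on dense patterns.

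## 1. Introduction

Many panels are loosely connected. Surveys rotate their respondents, firms enter and exit, and a policy may reach all units on the same day. A central question for factor-based imputation is which of these patterns permit inference on individual missing entries.

Xiong and Pelger (2023) give an influential answer. They let the pattern depend on the loadings, assume that it is independent of the factors, and apply principal components to covariances computed pair by pair. Every two units must be observed together in a positive fraction of the periods, although that fraction may shrink at the price of a slower rate. Some condition of this kind appears unavoidable. If the panel splits into blocks that share no unit and no period, the factors in one block can be rotated without changing the data.

We show that in the model with i.i.d. factors such a condition is needed only when the factor distribution has a linear symmetry. For any other distribution it suffices that each row and each column contains polylogarithmically many observations. The pattern may be disconnected, and it may contain no fully observed $2\times2$ submatrix. We obtain a uniform expansion of all imputed values, and from it normal inference. Asymmetry is the generic case, since it holds for almost every value of the third moments. Gaussian factors are an exception.

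The main device is a calibration step. Xiong and Pelger observe that each estimated loading carries its own rotation. We estimate this rotation from the moments of the fitted factors over the periods in which the unit is observed, and we remove it. The errors in all other loadings then matter only to second order, so they do not accumulate along the observation graph. A second device eliminates clusters of badly estimated units, at a geometric rate and on any graph.

The existing inferential theory restricts the pattern in several ways. Chen et al. (2019), Jin, Miao and Su (2021) and Huang and Gu (2026) study random sampling. Bai and Ng (2021), Cahan, Bai and Ng (2023) and Yan and Wainwright (2024) use fully observed blocks. Su and Wang (2025) treat least squares under a broad class of random, block and staggered patterns. Lei and Ross (2026) align cohorts through shared outcomes. Chen, Xi and Yu (2024) allow arbitrary patterns for additive and rank-one matrices, with errors governed by graph connectivity. For a fixed low-rank matrix, connectivity is necessary (Candès and Recht, 2009). Our results differ because the factors have the same distribution in all periods.

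Identification from non-Gaussian moments is a classical idea (Comon, 1994; Bonhomme and Robin, 2009). The closest work aligns unpaired samples. Gulrajani and Hashimoto (2022) relate the identification of a linear map between two distributions to their symmetries and third moments. Sturma et al. (2023) and Timilsina, Shrestha and Fu (2024) identify latent variables shared by unpaired domains. The idea that asymmetry can align separate, fully observed blocks comes from this literature. Our contribution is entrywise estimation and inference for every pattern, including those in which no joint distribution of units is sampled twice. As far as we know, no such result was available even for connected sparse patterns.

Section 2 presents the model and the estimator, and Section 3 the assumptions. Section 4 contains the main results and Section 5 their converse. Section 6 covers treatment effects and Section 7 computation. All proofs are in the Appendix.

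## 2. Model and Estimation

### 2.1 Model

The outcomes follow
$$Y_{it}=C_{it}+e_{it},\qquad C_{it}=\Lambda_i^\top F_t,\qquad i\le N,\ t\le T,$$
with a known and fixed number $r$ of factors. We observe $Y_{it}$ if $W_{it}=1$. We treat $W$ and $\Lambda$ as nonrandom, which allows any dependence between them. The factors are normalized by $\mathbb E[F_tF_t^\top]=I$, and their mean may be nonzero.

Fix an order $K\ge2$ and let
$$\phi(x)=(x,x^{\otimes2},\dots,x^{\otimes K}),\qquad \mu=\mathbb E\,\phi(F_t).$$
A matrix $B$ with $r$ columns acts on an array $\nu=(\nu_1,\dots,\nu_K)$ by $B\cdot\nu=(B^{\otimes k}\nu_k)_{k\le K}$. Thus $B\cdot\mu=\mathbb E\,\phi(BF_t)$. The *symmetry group* is
$$G=\{g\in\mathbb R^{r\times r}:g\cdot\mu=\mu\}.$$
It is a closed group of orthogonal matrices, because $\mu_2=I$.

### 2.2 Missing Observations

Let $S_t$ be the set of units observed in period $t$, and $Q_i$ the set of periods in which unit $i$ is observed. We write
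$$N_t=|S_t|,\quad T_i=|Q_i|,\quad \Omega=\sum_tN_t,\quad m=\min_{i,t}\min(T_i,N_t),\quad n=N+T,\quad \ell=\log n.$$

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. For an $N\times r$ matrix $L$ with rows $L_i$, let
$$\|L\|_1=\sum_iT_i\|L_i\|,\qquad \|L\|_2^2=\sum_iT_i\|L_i\|^2.$$
The set $\mathcal B_b$ consists of the matrices whose rows have norm at most $b$. The matrix $L_{[t]}$ collects the rows in $S_t$, divided by $\sqrt{N_t}$. The vectors $Y_{[t]}$ and $e_{[t]}$ are defined in the same way from period $t$. Note that $\sum_tN_t\|L_{[t]}\|^2=\|L\|_2^2$.

The *rigidity* $\gamma$ of the design is the largest number in $[0,1]$ such that
$$\sum_tN_t\min_{g\in G}\|(L-\Lambda g)_{[t]}\|^2\ \ge\ \gamma\min_{g\in G}\|L-\Lambda g\|_2^2\qquad\text{for all }L\in\mathcal B_{3M},\tag{1}$$
where $M$ is the constant of Section 3. It measures how strongly the pattern forces different periods to use the same symmetry. **If $G=\{I\}$, then $\gamma=1$ for every pattern.**

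### 2.3 Estimator

Given loadings $L$, the fitted factor is
$$f_t(L)=(L_{[t]}^\top L_{[t]})^{-1}L_{[t]}^\top Y_{[t]}$$
if $L_{[t]}^\top L_{[t]}\succeq I/(4M)$, and zero otherwise. For an $r\times r$ matrix $a$, let
$$D_\nu a=\frac{d}{ds}\Big|_{s=0}(I+sa)\cdot\nu,$$
and let $D_\nu^+$ be the Moore–Penrose inverse of this linear map.

**Calibration.** Take loadings $L$, moments $\nu$ and a set of periods $\mathcal T$. For each unit $i$, let $\beta_i$ be the least squares coefficient of $Y_{it}$ on $f_t(L)$ over $t\in Q_i\cap\mathcal T$, and let
$$a_i=D_\nu^+\Big(\frac1{|Q_i\cap\mathcal T|}\sum_{t\in Q_i\cap\mathcal T}\phi(f_t(L))-\nu\Big).$$
Row $i$ of $\mathrm{Cal}_{\mathcal T}(L,\nu)$ is $(I+a_i)^\top\beta_i$, projected onto the ball of radius $2M$.

Put $J=\lceil2\log_2n\rceil$ and $p=1/((J+2)\ell)$. Each period is assigned independently to one of the folds $\mathcal T_0,\dots,\mathcal T_{J+1}$, with probability $p$ each, and otherwise to the main sample $\mathcal T^\circ$. The folds use a vanishing share of the data.

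**Step 1.** Let $\mathcal M=\{\nu:\nu_2=I,\ \|\nu\|\le M\}$. Let $(L^0,\tilde\mu)$ minimize
$$\mathcal L(L,\nu)=\frac1p\sum_{t\in\mathcal T_0}N_t\,\|\phi(Y_{[t]})-L_{[t]}\cdot\nu\|^2$$
over $\mathcal B_{2M}\times\mathcal M$.

**Step 2.** For $s=0,\dots,J-1$, let $L'$ minimize $\mathcal L(L,\tilde\mu)$ over
$$\{L\in\mathcal B_{2M}:\|L-L^s\|_1\le2^{-s}m^{-1/4}\Omega\},$$
and set $L^{s+1}=\mathrm{Cal}_{\mathcal T_{s+1}}(L',\tilde\mu)$. The pilot estimate is $\tilde\Lambda=\mathrm{Cal}_{\mathcal T_{J+1}}(L^J,\tilde\mu)$.

**Step 3.** Set $\hat\Lambda=\mathrm{Cal}_{\mathcal T^\circ}(\tilde\Lambda,\tilde\mu)$, $\hat F_t=f_t(\hat\Lambda)$ and $\hat C_{it}=\hat\Lambda_i^\top\hat F_t$.

### 2.4 Illustration

In the *two-block design*, the units and the periods are each split into two groups, and only the two diagonal blocks are observed. With one factor, each block determines its loadings up to a scalar. The second moment of the factor fixes the size of this scalar, and a nonzero third moment fixes its sign.

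A general pattern has no blocks, and the fitted factor has a different scale in each period. Suppose it is $(1+g_t)F_t$, and let $\bar g_i$ be the average of $g_t$ over $Q_i$. The regression coefficient of unit $i$ is then close to $(1-\bar g_i)\Lambda_i$. Over the same periods, the fitted factors have a second moment close to $1+2\bar g_i$. The distortion is therefore visible in the unit's own sample, and calibration cancels it.

## 3. Assumptions

Limits are taken as $n\to\infty$, with $r$, $K$, the distribution of $F_t$ and a known constant $M\ge1$ held fixed. The constants $c$ and $C$ depend only on these objects. In particular, they do not depend on the pattern.

**Assumption 1 (Factors and Errors).** Let $e_t=(e_{it})_{i\in S_t}$.

1. The pairs $(F_t,e_t)$ are independent over $t$.
2. The $F_t$ are identically distributed and sub-Gaussian, and $\|\mu\|\le M$.
3. $\mathbb E[e_t\mid F_t]=0$, and $\mathbb E[\exp(u^\top e_t)\mid F_t]\le\exp(M\|u\|^2)$ for all $u$.
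4. $\sum_{j\in S_t}|\mathbb E[e_{it}e_{jt}]|\le M$ for all $i\in S_t$.

**Assumption 2 (Loadings).** $\|\Lambda_i\|\le M$ for all $i$, and $\Sigma_{\Lambda,t}:=\Lambda_{[t]}^\top\Lambda_{[t]}\succeq I/M$ for all $t$.

**Assumption 3 (Number of Observations).** $m\ge\ell^A$ for a sufficiently large constant $A$.

The errors may be heteroskedastic and weakly correlated across units. The next assumption is used only for normality.

**Assumption 4 (Central Limit Theorem).** The errors are mutually independent, independent of the factors, and have variances at least $1/M$. Moreover, $P(F_t=0)=0$.

The following two results describe the symmetry group and the rigidity.

**Proposition 1.** *Let $F_t$ be sub-Gaussian.*

1. *For all large $K$, $G$ is the set of matrices $g$ for which $gF_t$ and $F_t$ have the same distribution.*
2. *Let $K\ge3$. Then $G=\{I\}$ if the coordinates of $F_t$ are independent and centered, with distinct nonzero values of $|\mathbb E F_{tk}^3|$. Also, $G=\{I\}$ for Lebesgue-almost every symmetric tensor $\mu_3$.*

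**Proposition 2.** *Let Assumption 2 hold.*

1. *If $G=\{\pm I\}$ and all $\|\Lambda_i\|\ge1/M$, then $\gamma\ge c\lambda$. Here $\lambda$ is the second smallest eigenvalue of the normalized Laplacian of the bipartite graph $W$.*
2. *For any $G$, if $|Q_i\cap Q_j|\ge qT$ for all $i,j$, then $\gamma\ge cq^2$.*

The condition in part 2 is the pairwise overlap of Xiong and Pelger. It protects against the largest possible group, that of centered Gaussian factors.

## 4. Asymptotic Results

### 4.1 Consistency

The first result holds for every symmetry group.

**Theorem 1.** *Under Assumptions 1–3 and $\gamma>0$, with probability tending to one,*
$$\sum_{i=1}^N\sum_{t=1}^T\frac{T_iN_t}{\Omega^2}\big(L_i^{0\top}f_t(L^0)-C_{it}\big)^2\le\frac{\ell^C}{\gamma^2m}.$$

The main theorem controls every entry. Let $T_j^\circ=|Q_j\cap\mathcal T^\circ|$ and $a(x)=D_\mu^+(\phi(x)-\mu)$. For an entry $(i,t)$, define
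$$\pi_j=\frac{\Lambda_i^\top\Sigma_{\Lambda,t}^{-1}\Lambda_j}{N_t},\qquad \kappa_s=\frac{W_{is}\Lambda_i}{T_i^\circ}-\sum_{j\in S_t}\pi_j\frac{W_{js}\Lambda_j}{T_j^\circ}.$$

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $G=\{I\}$ or, more generally, that $G$ is finite and $\gamma\ge1/M$. With probability tending to one, simultaneously for all $i\le N$ and $t\le T$,*
$$\hat C_{it}-C_{it}=\sum_{j\in S_t}\pi_je_{jt}+\sum_{s\in\mathcal T^\circ}\frac{W_{is}}{T_i^\circ}F_t^\top F_se_{is}+\sum_{s\in\mathcal T^\circ}\kappa_s^\top a(F_s)F_t+O\Big(\frac{\ell^C}m\Big),\tag{2}$$
*and $\max_{i,t}|\hat C_{it}-C_{it}|\le\ell^Cm^{-1/2}$. For any given sequence of entries,*
$$\hat C_{it}-C_{it}=O_P\bigg(\Big(\frac1{N_t}+\frac1{T_i}+\frac1{N_t}\sum_{j\in S_t}\frac1{T_j}\Big)^{1/2}+\frac{\ell^C}m\bigg).\tag{3}$$

The first two sums in (2) are the leading errors of the infeasible regressions on the true loadings and the true factors. The third is the counterpart of the variance correction of Xiong and Pelger, and it vanishes in a complete panel. When $N_t\asymp N$ and $T_i\asymp T$ for all $i$ and $t$, the rate in (3) is $\min(N,T)^{-1/2}$. This is the complete-data rate, and for $G=\{I\}$ it requires no overlap.

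### 4.2 Asymptotic Normality

Let $\hat V_{it}$ be the sum of the squares of all summands in (2). In computing it, replace $\Lambda_j$, $F_s$, $\mu$ and $e_{js}$ by $\hat\Lambda_j$, $\hat F_s$, $\tilde\mu$ and $Y_{js}-\hat C_{js}$.

**Theorem 3.** *Let the conditions of Theorem 2 and Assumption 4 hold. Take any sequence of entries, observed or missing, with $\|\Lambda_i\|\ge1/M$ and $\min(T_i,N_t)\le m^2/\ell^A$. Then*
$$\hat V_{it}^{-1/2}(\hat C_{it}-C_{it})\xrightarrow{d}\mathcal N(0,1).$$

The balance condition on $\min(T_i,N_t)$ makes the remainder in (2) negligible relative to the standard error.

## 5. Necessity of Asymmetry and of the Correction Term

**Theorem 4.** *Consider the two-block design, a unit $i$ in the first block and a period $t$ in the second.*

1. *Suppose that $gF_t$ and $F_t$ have the same distribution for some $g\ne I$. Take any model that satisfies Assumptions 1 and 2 with errors independent of the factors. There is a second such model, with the same factor distribution and identical observed data, in which the common component is $C_{it}+\Lambda_i^\top(g-I)F_t$. The mean square of this difference, averaged over the first block, is at least $\|g-I\|^2/M$.*
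2. *Suppose that the Hellinger distance between the laws of $F_t$ and $(1+s)F_t$ is $O(|s|)$. Let $e=0$, and let the second block have $T_2$ periods. For any $\Lambda$ there is a second loading matrix, obtained by rescaling the second block, such that every estimator $\check C_{it}$ satisfies*
$$P\big(|\check C_{it}-C_{it}|\ge c\,|C_{it}|\,T_2^{-1/2}\big)\ge1/3$$
*under one of the two.*

Proposition 1, Theorem 2 and Theorem 4.1 give the dichotomy. **Under Assumptions 1–3, consistent imputation is possible for every pattern if and only if the factor distribution has no nontrivial linear symmetry.**

The condition in part 2 holds, for example, when the coordinates of $F_t$ are independent finite normal mixtures. Part 2 shows that the third term under the square root in (3) cannot be removed in general, even without noise.

## 6. Tests of Treatment Effects

Consider the model of Xiong and Pelger in which treatment changes the loadings:
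$$Y_{it}^{(d)}=\Lambda_i^{(d)\top}F_t+e_{it},\qquad d\in\{0,1\}.$$
The individual effect is $\tau_{it}=(\Lambda_i^{(1)}-\Lambda_i^{(0)})^\top F_t$.

Give each unit one row for its untreated periods and one for its treated periods, and delete empty rows. Apply the estimator to this stacked panel, and let $\hat\tau_{it}$ be the difference of the two fitted values. Subtract the two expansions (2) term by term, and let $\hat V^\tau_{it}$ be the plug-in sum of squares.

**Corollary 1.** *Let the stacked panel satisfy Assumptions 1–4 with $G=\{I\}$. If unit $i$ has both rows, and one of them has at most $m^2/\ell^A$ observations, then*
$$(\hat V_{it}^\tau)^{-1/2}(\hat\tau_{it}-\tau_{it})\xrightarrow d\mathcal N(0,1).$$

No control group is required, and all units may adopt at the same date. The identifying assumption is that the factor distribution is the same before and after adoption.

## 7. Computation

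Calibration consists of regressions and averages. Steps 1 and 2 are nonconvex, and we do not claim that they can be solved in polynomial time for every pattern. On dense patterns they can be avoided.

**Proposition 3.** *Let the conditions of Theorem 2 hold, with $N_t\ge N/M$ and $T_i\ge T/M$ for all $i,t$. Then Steps 1 and 2 can be replaced by a procedure with $NT\,n^{o(1)}$ operations, and the conclusions of Theorems 2 and 3 and Corollary 1 continue to hold under their respective conditions.*

## 8. Conclusion

With i.i.d. factors that are independent of the pattern, overlap is needed only to resolve the symmetries of the factor distribution. If there are none, polylogarithmically many observations per row and column suffice for entrywise inference under the conditions above.

Our constants deteriorate as the distribution approaches a symmetric one, and we do not claim that the variance is efficient. For infinite symmetry groups we prove only the mean square bound. Serial dependence is not covered.

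## Appendix

**Notation.** We write $x\lesssim y$ if $x\le\ell^Cy$ for large $n$. Put $\varepsilon=m^{-1/2}$ and $h=m^{-1/4}$. The constant $A$ is chosen last, so any quantity that is $\lesssim h$ tends to zero.

For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum_tX_t\Big\|_{L^q}\le C\sqrt q\Big(\sum_t\|X_t\|_{L^q}^2\Big)^{1/2}.\tag{4}$$
We use it with $q=10\ell$, so that a constant multiple of the bound fails with probability at most $n^{-10}$. Polynomials of bounded degree in sub-Gaussian variables have $L^q$ norms $\lesssim1$.

By Chernoff and sub-Gaussian bounds, the following hold for all $i$, $t$ and $s$ with probability tending to one:

- $|Q_i\cap\mathcal T_s|\ge pT_i/2$, $|\mathcal T_s|\le 2pT$ and $T_i^\circ\ge(1-2/\ell)T_i$;
- $\|F_t\|$ and all observed $|e_{it}|$ and $|Y_{it}|$ are at most $\ell$;
- $\|\Lambda_{[t]}^\top e_{[t]}\|\lesssim\varepsilon$.

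For $L\in\mathcal B_{2M}$ and $H$ close to $I$, put $\Lambda^*=\Lambda H^{-1}$ and $x_t=\|(L-\Lambda^*)_{[t]}\|$. Then
$$f_t(L)=(I+g_t)HF_t+\zeta_t,\qquad\|g_t\|\le Cx_t,\tag{5}$$
where $g_t=L_{[t]}^+(\Lambda^*-L)_{[t]}$ and $\zeta_t=L_{[t]}^+e_{[t]}$. If $f_t$ was set to zero, then $x_t\ge c$ by Assumption 2, and we take $g_t=-I$ and $\zeta_t=0$. On the event above, (5) gives
$$\|f_t(L)-HF_t\|\lesssim x_t+\varepsilon,\tag{6}$$
even when $L$ depends on the data.

The loss is invariant under $(L,\nu)\mapsto(LH^{-1},H\cdot\nu)$ for invertible $H$. For orthogonal $H$, this map also commutes with every step of the estimator and leaves $\hat C_{it}$ and $\hat V_{it}$ unchanged. We then call it a *rotation*.

### A.1 Two Preliminary Lemmas

We use the Procrustes inequality of Tu et al. (2016, Lemma 5.4). For matrices $B,B'$ of the same size with $r$ columns,
$$\min_{O\text{ orthogonal}}\|B'-BO\|\le C\,\|B'B'^\top-BB^\top\|/\sigma_r(B),\tag{7}$$
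where $\sigma_r(B)$ is the smallest singular value. Define
$$R(L,\nu)=\sum_tN_t\|L_{[t]}\cdot\nu-\Lambda_{[t]}\cdot\mu\|^2.$$

**Lemma 1.** *Let $L\in\mathcal B_{3M}$ and $\nu\in\mathcal M$.*

*(a) $R(L,\mu)\ge c\gamma\min_{g\in G}\|L-\Lambda g\|_2^2$.*

*(b) After a rotation of $(L,\nu)$, $\ \gamma\|L-\Lambda\|_2^2+\Omega\|\nu-\mu\|^2\le CR(L,\nu)$.*

*Proof.* Let $\Delta_t=\|L_{[t]}\cdot\nu-\Lambda_{[t]}\cdot\mu\|$. The second component of this difference is $L_{[t]}L_{[t]}^\top-\Lambda_{[t]}\Lambda_{[t]}^\top$. By (7), there is an orthogonal $O_t$ with $\|L_{[t]}-\Lambda_{[t]}O_t\|\le C\Delta_t$. Hence $\|\Lambda_{[t]}\cdot(O_t\cdot\nu-\mu)\|\le C\Delta_t$, and Assumption 2 gives
$$\|O_t\cdot\nu-\mu\|\le C\Delta_t.\tag{8}$$

(a) Take $\nu=\mu$. The map $O\mapsto O\cdot\mu$ induces a smooth embedding of the compact manifold $O(r)/G$. Therefore $\mathrm{dist}(O,G)\le C\|O\cdot\mu-\mu\|$. Together with (8), this gives $\min_{g\in G}\|(L-\Lambda g)_{[t]}\|\le C\Delta_t$. Now apply (1).

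(b) Rotate by $O_t$ for the period with the smallest $\Delta_t$. By (8), $\Omega\|\nu-\mu\|^2\le CR(L,\nu)$, and hence $R(L,\mu)\le CR(L,\nu)$. Apply (a) and rotate by the minimizing $g$. This does not change $\|\nu-\mu\|$. ∎

**Lemma 2.** *With probability tending to one, the following hold.*

*(a) For all $L\in\mathcal B_{3M}$ and $\nu\in\mathcal M$,*
$$|\mathcal L(L,\nu)-\mathcal L(\Lambda,\mu)-R(L,\nu)|\lesssim\varepsilon\big(\|L-\Lambda\|_1+\Omega\|\nu-\mu\|+n^{-3}\big).$$

*(b) Let $L$, $L'$, $L+U$ and $L'+U$ lie in $\mathcal B_{3M}$, and let $\|\nu\|,\|\nu'\|\le2M$. The increments $\mathcal L(L+U,\nu)-\mathcal L(L,\nu)$ and $\mathcal L(L'+U,\nu')-\mathcal L(L',\nu')$ differ by*
$$\lesssim\big(\max_i\|L_i-L_i'\|+\|\nu-\nu'\|\big)\|U\|_1.$$

*Proof.* Up to a term free of $(L,\nu)$, the squared norm for period $t$ is $\Psi(z_t(L),\nu)$, where
$$z_t(L)=\frac1{N_t}\sum_{i\in S_t}(L_iL_i^\top,\ L_iY_{it}),\qquad \Psi((B,y),\nu)=\langle\nu,B\cdot\nu\rangle-2\langle\nu,\phi(y)\rangle.$$
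The polynomial $\Psi$ has a fixed number of variables. When all $|Y_{it}|\le\ell$, its first two derivatives are $\lesssim1$ on the relevant set.

(b) The mixed second derivative of $\Psi(z_t(L),\nu)$ in the directions $(U,0)$ and $(L-L',\nu-\nu')$ is
$$\lesssim\big(\max_i\|L_i-L_i'\|+\|\nu-\nu'\|\big)\,N_t^{-1}\sum_{i\in S_t}\|U_i\|.$$
Integrate, multiply by $N_t/p$ and sum over $t$.

(a) *The mean.* Expectations include the random split. Without errors, the mean of $\mathcal L(L,\nu)-\mathcal L(\Lambda,\mu)$ is exactly $R(L,\nu)$. Put $\psi=\langle\nu,\phi(\cdot)\rangle$, $y=L_{[t]}^\top\Lambda_{[t]}F_t$ and $\eta=L_{[t]}^\top e_{[t]}$. The errors add $-2N_t\,\mathbb E[\psi(y+\eta)-\psi(y)]$ to the mean for period $t$.

Each fixed moment norm of $\eta$ is $O(\varepsilon)$. The gradient of the added term in $\nu$ is thus $O(N_t\varepsilon)$. Since $\mathbb E[e_{it}\mid F_t]=0$, its gradient in $L_i$, for $i\in S_t$, is
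$$-2\,\mathbb E\big[Y_{it}\big(\nabla\psi(y+\eta)-\nabla\psi(y)\big)\big]=O(\varepsilon).$$
Integrating from $(\Lambda,\mu)$ to $(L,\nu)$ shows that the mean obeys the stated bound.

*The fluctuation.* Multiply the term for period $t$ by $\chi_t=1\{\max_{i\in S_t}|Y_{it}|\le\ell\}$. This changes nothing with probability tending to one, and it changes the mean by at most $n^Ce^{-c\ell^2}$.

Fix $v>0$ and consider the parameters with $\|L-\Lambda\|_1+\Omega\|\nu-\mu\|\le v$. We symmetrize and apply the vector contraction inequality of Maurer (2016). It states that if $|u_t(\vartheta)-u_t(\vartheta')|\le\|w_t(\vartheta)-w_t(\vartheta')\|$ for all $\vartheta,\vartheta'$, then
$$\mathbb E\sup_\vartheta\sum_t\sigma_tu_t(\vartheta)\le\sqrt2\,\mathbb E\sup_\vartheta\sum_{t,k}\sigma_{tk}w_{tk}(\vartheta),$$
where the $\sigma$'s are independent random signs. Up to a factor $\ell^C$, the expected supremum of the absolute fluctuation is therefore at most the expected supremum of
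$$\sum_i\Big\langle L_iL_i^\top-\Lambda_i\Lambda_i^\top,\sum_{t\in Q_i}\sigma_t\Big\rangle+\sum_i\Big\langle L_i-\Lambda_i,\sum_{t\in Q_i}\chi_tY_{it}\sigma_t'\Big\rangle+\Big\langle\nu-\mu,\sum_tN_t\sigma_t''\Big\rangle,$$
where $\sigma_t,\sigma_t',\sigma_t''$ are arrays of independent signs.

By Hoeffding's inequality, the inner sums over $Q_i$, divided by $T_i$, have an expected maximum norm $\lesssim\varepsilon$. Also $\sum_tN_t^2\le N\Omega\le\Omega^2/m$. The expected supremum is hence $\lesssim\varepsilon v$. Finally, apply Markov's inequality with failure probability $\ell^{-2}$ to each of the $O(\ell)$ dyadic values of $v$ between $n^{-3}$ and $C\Omega$. ∎

### A.2 Proof of Theorem 1

Rotate $(L^0,\tilde\mu)$ as in Lemma 1(b), and put $R=R(L^0,\tilde\mu)$. We have $\mathcal L(L^0,\tilde\mu)\le\mathcal L(\Lambda,\mu)$ and $\|\cdot\|_1\le\sqrt\Omega\,\|\cdot\|_2$. Lemmas 1(b) and 2(a) give
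$$R\lesssim\varepsilon\big(\sqrt{\Omega R/\gamma}+n^{-3}\big),$$
so $R\lesssim\varepsilon^2\Omega/\gamma$. Consequently,
$$\|L^0-\Lambda\|_2^2\lesssim\varepsilon^2\Omega/\gamma^2,\qquad\|\tilde\mu-\mu\|^2\lesssim\varepsilon^2/\gamma.\tag{9}$$
By (6), the imputation error at $(i,t)$ is $\lesssim\|L_i^0-\Lambda_i\|+\|(L^0-\Lambda)_{[t]}\|+\varepsilon$. Square this bound and sum it with the weights $T_iN_t/\Omega^2$. ∎

### A.3 The Calibration Step

**Lemma 3.** *Let $G$ be finite and $\theta=\|\nu-\mu\|$ sufficiently small. There is a matrix $H$ with*
$$\|H-I\|\le C\theta,\qquad D_\nu^+(H\cdot\mu-\nu)=0.\tag{10}$$
*Take $\nu$, $L\in\mathcal B_{2M}$ and $\mathcal T$ nonrandom, with $|Q_i\cap\mathcal T|\ge pm/2$ for all $i$. Let $\mathrm{av}_i$ denote the average over $t\in Q_i\cap\mathcal T$, and put*
$$\Lambda^*=\Lambda H^{-1},\qquad b_i^2=\mathrm{av}_i\|(L-\Lambda^*)_{[t]}\|^2,\qquad\xi_i=\mathrm{av}_i\big(F_te_{it}+a(F_t)^\top\Lambda_i\big).$$
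*For some $\bar\varepsilon\lesssim\varepsilon$, with probability at least $1-n^{-5}$, the matrix $\bar L=\mathrm{Cal}_{\mathcal T}(L,\nu)$ satisfies, for all $i$,*
$$\|\xi_i\|\le\bar\varepsilon,\qquad\|H^\top\bar L_i-\Lambda_i-\xi_i\|\le C(b_i+\bar\varepsilon)(b_i+\bar\varepsilon+\theta).$$

*Proof.* If $D_\mu a=0$, then $\frac d{ds}e^{sa}\cdot\mu=e^{sa}\cdot D_\mu a=0$, so $e^{sa}\in G$ for all $s$. As $G$ is finite, $a=0$. Thus $D_\mu$ is injective, and $D_\nu^+=D_\mu^++O(\theta)$. The map $H\mapsto D_\nu^+(H\cdot\mu-\nu)$ has value $O(\theta)$ at $I$. Its derivative is the identity plus $O(\theta+\|H-I\|)$. The contraction principle gives (10).

Put $F_t^*=HF_t$, $f_t=f_t(L)$ and $\bar g=\mathrm{av}_i\,g_t$, with $g_t$ from (5). Then $\|\bar g\|\le Cb_i$. Given $F_t$, the vector $\zeta_t$ is centered and sub-Gaussian with scale $C\varepsilon$. Assumption 1.4 gives $\mathbb E[\zeta_te_{it}]=O(\varepsilon^2)$. It follows that
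$$\mathbb E[\phi(f_t)-\phi(F_t^*)]=D_{H\cdot\mu}\,g_t+O(x_t^2+\varepsilon^2),$$
$$\mathbb E[f_t(Y_{it}-f_t^\top\Lambda_i^*)-F_t^*e_{it}]=-HH^\top g_t^\top\Lambda_i^*+O(x_t^2+\varepsilon^2).$$

Both variables in brackets are independent over $t$ and have $L^q$ norms $\lesssim x_t+\varepsilon$. By (4), their averages are within $\bar\varepsilon(b_i+\varepsilon)$ of their means, for a suitable $\bar\varepsilon\lesssim\varepsilon$. Inequality (4) also bounds $\mathrm{av}_i(\phi(F_t)-\mu)$, $\mathrm{av}_iF_te_{it}$ and $\xi_i$ by $\bar\varepsilon$.

If $b_i$ exceeds a small constant, the claim follows from $\|\bar L_i\|\le2M$. Otherwise, put $\Delta=(b_i+\bar\varepsilon)(b_i+\bar\varepsilon+\theta)$. The first expansion and (10) give
$$a_i=D_\nu^+\big(\mathrm{av}_i\phi(f_t)-H\cdot\mu\big)=\mathrm{av}_i\,a(F_t)+\bar g+O(\Delta).$$
The first expansion also gives $\mathrm{av}_if_tf_t^\top=I+O(b_i+\bar\varepsilon+\theta)$. The second then yields
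$$\beta_i=\Lambda_i^*+\mathrm{av}_iF_te_{it}-\bar g^\top\Lambda_i+O(\Delta).$$
The terms in $\bar g$ cancel in the product:
$$(I+a_i)^\top\beta_i=\Lambda_i^*+\xi_i+O(\Delta).$$
This vector has norm below $2M$, so the projection is inactive. Multiply by $H^\top$. ∎

We apply Lemma 3 conditionally on the split and on the data in earlier folds. Its inputs are then nonrandom. The total failure probability over all applications is $O(\ell n^{-5})$.

### A.4 Proof of Theorem 2

**Step 1: The pilot is uniformly accurate.** We show that, after a rotation,
$$\max_i\|\tilde\Lambda_i-\Lambda_i\|+\|\tilde\mu-\mu\|\lesssim\varepsilon.\tag{11}$$

Use the rotation in (9), so that $\theta=\|\tilde\mu-\mu\|\lesssim\varepsilon$. Take $H$ from (10) with $\nu=\tilde\mu$, and put $\Lambda^*=\Lambda H^{-1}$ and $\mu^*=H\cdot\mu$. Define
$$u(L)=\sum_iT_i\big(\|L_i-\Lambda_i^*\|-h\big)_+,\qquad v_s=2^{-s}h\Omega.$$
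We prove by induction that $u(L^s)\le v_s$. For $s=0$ this follows from (9), because $u(L^0)\le\|L^0-\Lambda^*\|_1\lesssim\varepsilon\Omega$.

Suppose that it holds for $s$. Project each row of $L^s$ onto the ball of radius $h$ around $\Lambda_i^*$, and call the result $L^\circ$. Then $\|L^\circ-L^s\|_1=u(L^s)\le v_s$, so $L^\circ$ is feasible in the minimization that defines $L'$. With $U=L'-L^\circ$, we obtain
$$\|U\|_1\le2v_s,\qquad\mathcal L(L^\circ+U,\tilde\mu)\le\mathcal L(L^\circ,\tilde\mu).$$
Lemma 2(b) moves the base point from $(L^\circ,\tilde\mu)$ to $(\Lambda^*,\mu^*)$. By the invariance of the loss,
$$\mathcal L(\Lambda+UH,\mu)-\mathcal L(\Lambda,\mu)=\mathcal L(\Lambda^*+U,\mu^*)-\mathcal L(\Lambda^*,\mu^*)\lesssim hv_s.$$
The rows of $\Lambda^*+U$ are within $h$ of those of $L'$, so $\Lambda+UH\in\mathcal B_{3M}$. Since $v_s\ge n^{-3}$, Lemma 2(a) gives $R(\Lambda+UH,\mu)\lesssim hv_s$.

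We have $\|UH\|_2^2\le C\|U\|_1=o(\Omega)$. For $g\in G\setminus\{I\}$, Assumption 2 and the finiteness of $G$ give $\|\Lambda-\Lambda g\|_2^2\ge c\Omega$. The minimum in Lemma 1(a) is thus attained at $g=I$, and
$$\|U\|_2^2\lesssim hv_s.$$

Now apply Lemma 3 to $L'$ and $\mathcal T_{s+1}$. Here $b_i^2\le2h^2+2\,\mathrm{av}_i\|U_{[t]}\|^2$, and therefore
$$\|L_i^{s+1}-\Lambda_i^*\|\le C(\bar\varepsilon+\theta^2+b_i^2)\le h+C\,\mathrm{av}_i\|U_{[t]}\|^2.$$
Summing over units gives
$$u(L^{s+1})\le\frac Cp\sum_i\sum_{t\in Q_i}\|U_{[t]}\|^2=\frac Cp\|U\|_2^2\lesssim hv_s.$$
This is at most $v_s/2$ for large $n$, uniformly in $s$, which completes the induction.

Since $v_J\le h$, every row of $L^J$ is within $2h$ of $\Lambda_i^*$. One more application of Lemma 3, with $b_i^2\le4h^2=4\varepsilon$, proves (11).

The rest of the proof uses only (11) and the fact that the pilot does not use the outcomes in $\mathcal T^\circ$.

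**Step 2: Loadings.** Take $H$ from (10) with $\nu=\tilde\mu$. Apply Lemma 3 with $\mathcal T=\mathcal T^\circ$, where now $b_i,\theta\lesssim\varepsilon$. Uniformly in $j$,
$$H^\top\hat\Lambda_j=\Lambda_j+\xi_j+O(\ell^C/m),\qquad\|\xi_j\|\lesssim\varepsilon.\tag{12}$$

**Step 3: Factors.** Put $L=\hat\Lambda H$. The threshold in $f_t$ is inactive, so
$$H^{-1}\hat F_t-F_t=(L_{[t]}^\top L_{[t]})^{-1}\frac1{N_t}\sum_{j\in S_t}L_j\big(e_{jt}-(L_j-\Lambda_j)^\top F_t\big).$$
The contribution of period $t$ to $\xi_j$ is $\lesssim1/m$. Given the split, the rest of $\xi_j$ is independent of $e_t$. Assumption 1.3 then gives $\|N_t^{-1}\sum_{j\in S_t}\xi_je_{jt}\|\lesssim1/m$, uniformly in $t$. With (12), we find
$$H^{-1}\hat F_t-F_t=\Sigma_{\Lambda,t}^{-1}\frac1{N_t}\sum_{j\in S_t}\Lambda_j(e_{jt}-\xi_j^\top F_t)+O(\ell^C/m).\tag{13}$$
The right side is $\lesssim\varepsilon$.

**Step 4: Common components.** Multiplying (12) and (13) gives the uniform bound and
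$$\hat C_{it}-C_{it}=\xi_i^\top F_t+\sum_{j\in S_t}\pi_j(e_{jt}-\xi_j^\top F_t)+O(\ell^C/m).$$
Substituting for $\xi_i$ and $\xi_j$ yields (2), apart from the term
$$-F_t^\top\sum_{s\in\mathcal T^\circ}F_s\sum_{j\in S_t\cap S_s}\frac{\pi_je_{js}}{T_j^\circ}.$$
By (4) and $|\pi_j|\le C/N_t$, this term is $\lesssim(\sum_{j\in S_t}\pi_j^2/T_j^\circ)^{1/2}\le C/m$, uniformly in $(i,t)$.

Finally, Jensen's inequality gives
$$\sum_{s\in\mathcal T^\circ}\|\kappa_s\|^2\le C\Big(\frac1{T_i}+\frac1{N_t}\sum_{j\in S_t}\frac1{T_j}\Big).$$
The summands in (2) with $s=t$ are $\lesssim1/m$. Chebyshev's inequality for the others, given $F_t$ and the split, proves (3). ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Call the summands of the three sums in (2) $X_j$, $X_s'$ and $X_s''$. Drop those with $s=t$, and condition on $F_t$ and the split. The variables $X_j$ and $X_s'+X_s''$ are then independent and centered, and $X_s'$ is uncorrelated with $X_s''$. Let $V$ be their total variance. Assumptions 2 and 4 give
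$$V\ge c\big(\|\Lambda_i\|^2/N_t+\|F_t\|^2/T_i\big).$$
By the balance condition and $P(F_t=0)=0$, we have $\ell^C/m=o_P(\sqrt V)$.

Each summand has standard deviation at most $C(1+\|F_t\|)/m$. Its fourth moment is at most $C$ times its squared variance. For $X_s''$, this holds because all norms are equivalent on the finite-dimensional space of polynomials in $F_s$ of degree at most $K$. Lyapunov's theorem now gives $V^{-1/2}(\hat C_{it}-C_{it})\xrightarrow d\mathcal N(0,1)$. By Chebyshev's inequality, the sum $V^*$ of the squared summands satisfies $V^*/V\xrightarrow P1$.

After the rotation, $\|H-I\|\lesssim\varepsilon$. By (11)–(13), all plug-in loadings, factors, moments and residuals have errors $\lesssim\varepsilon$. The plug-in errors in $X_j$, $X_s'$ and $X_s''$ are therefore $\lesssim\varepsilon$ times
$$\frac1{N_t},\qquad\frac{W_{is}}{T_i},\qquad\frac{W_{is}}{T_i}+\frac1{N_t}\sum_{j\in S_t}\frac{W_{js}}{T_j},$$
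respectively. The squares of these weights sum to $O(1/m)$. The triangle inequality gives $|\hat V_{it}^{1/2}-(V^*)^{1/2}|\lesssim1/m$, which proves Theorem 3.

For Corollary 1, apply the same argument to the difference of two expansions. The two rows are observed in disjoint sets of periods, of sizes $T_i^{(0)}$ and $T_i^{(1)}$. Hence $V\ge c\|F_t\|^2(1/T_i^{(0)}+1/T_i^{(1)})$, which is the lower bound that the argument needs. ∎

### A.6 Proof of Theorem 4

*Part 1.* The matrix $g$ is orthogonal. In the second block, replace each $\Lambda_j$ by $g\Lambda_j$ and each $F_s$ by $gF_s$. The observed outcomes, the factor distribution and the assumptions are unchanged. The target becomes $\Lambda_i^\top gF_t$. The difference has second moment $\|(g-I)^\top\Lambda_i\|^2$, and Assumption 2 gives the bound on its average.

*Part 2.* Multiply the loadings of the second block by $1+s$, where $s=c_1T_2^{-1/2}\le1$. In both models the data are the same function of independent vectors $Z_1,\dots,Z_T$. These equal the factors, except that in the second model those of the second block are multiplied by $1+s$. For small $c_1$, the two laws of $(Z_1,\dots,Z_T)$ are within $Cs\sqrt{T_2}\le1/3$ in total variation.

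The two targets are $z=\Lambda_i^\top Z_t$ and $z/(1+s)$. They differ by at least $s|z|/2$, so the events
$$\{|\check C_{it}-z|<s|z|/4\}\quad\text{and}\quad\{|\check C_{it}-z/(1+s)|<s|z|/(4+4s)\}$$
are disjoint. Their probabilities under the respective models sum to at most $4/3$. One of them is therefore at most $2/3$. ∎

### A.7 Proofs of Propositions 1 and 2

*Proposition 1.1.* As $K$ grows, the groups $G$ form a decreasing sequence of algebraic sets. By Hilbert's basis theorem, the sequence is eventually constant. A sub-Gaussian distribution is determined by its moments.

*Proposition 1.2.* Let $B_{ab}=\sum_{j,k}\mu_{3,ajk}\,\mu_{3,bjk}$. Every $g\in G$ commutes with $B$. If $B$ has distinct eigenvalues, then $g$ maps each unit eigenvector $v_k$ to $\pm v_k$. If also $\langle\mu_3,v_k^{\otimes3}\rangle\ne0$ for all $k$, then all signs are positive and $g=I$.

Both conditions hold in the independent example, where $B$ is diagonal with entries $(\mathbb EF_{tk}^3)^2$. In general, the discriminant of $B$ is a polynomial in $\mu_3$. The product $\prod_k\langle\mu_3,v_k^{\otimes3}\rangle^2$ is symmetric in the eigenprojections of $B$, and hence is a rational function of $\mu_3$. By the example, neither function vanishes identically. Both are thus nonzero almost everywhere.

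For Proposition 2, let $E$ be the left side of (1) and let $g_t$ be the minimizers.

*Proposition 2.1.* Write $L_i=\alpha_i\Lambda_i+L_i^\perp$ with $L_i^\perp\perp\Lambda_i$, and view $g_t$ as a sign. Then
$$E\ge\|L^\perp\|_2^2+M^{-2}\sum_{i,t}W_{it}(\alpha_i-g_t)^2.$$
By the variational formula for $\lambda$, there is a number $z$ for which the last sum is at least
$$\lambda\Big(\sum_iT_i(\alpha_i-z)^2+\sum_tN_t(g_t-z)^2\Big)\ge\frac\lambda2\sum_iT_i(\alpha_i-g)^2,$$
where $g$ is the sign nearest to $z$. Since $\lambda\le2$, we get $E\ge c\lambda\|L-g\Lambda\|_2^2$.

*Proposition 2.2.* On $S_t\times S_t$, the matrix $LL^\top-\Lambda\Lambda^\top$ has squared norm at most $CN_t^2\|(L-\Lambda g_t)_{[t]}\|^2$. Summing over $t$ gives
$$qT\|LL^\top-\Lambda\Lambda^\top\|^2\le CNE.$$
Some period has $N_t\ge qN$, so $\sigma_r(\Lambda)^2\ge qN/M$. By (7), $\|L-\Lambda O\|_2^2\le CE/q^2$ for an orthogonal $O$. Assumption 2 then gives $\sum_tN_t\|O-g_t\|^2\le CE/q^2$. Replace $O$ by the nearest $g_t$. ∎

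### A.8 Proof of Proposition 3

It suffices to construct, from the folds, a pilot that satisfies (11). We use exhaustive sampling, as in Arora, Karger and Karpinski (1999).

*Candidates.* Draw $k=\lceil\log\log n\rceil$ anchor units uniformly with replacement. Assign to each anchor a vector from a $1/k$-net of the ball of radius $M$. For each assignment, do the following.

1. For $t\in\mathcal T_0$, regress the outcomes of the observed anchors on their assigned vectors. Call the coefficient $\check F_t$. Set it to zero if the Gram matrix divided by $k$ has an eigenvalue below $1/(4M^2)$.
2. Regress each unit on $\check F_t$ over $Q_i\cap\mathcal T_0$, and project onto $\mathcal B_{2M}$.

Minimize $\mathcal L$ over these loading matrices and over a $1/k$-net of $\mathcal M$. There are $(Ck)^{rk+C}=n^{o(1)}$ pairs, and each costs $O(NT)$ operations.

*One candidate is accurate.* Consider the assignment nearest to the true loadings. The normalized Gram matrix has mean $(N_t/N)\Sigma_{\Lambda,t}+O(1/k)$ and variance $O(1/k)$, and $(N_t/N)\Sigma_{\Lambda,t}\succeq I/M^2$. The corresponding average of the errors has second moment $O(1/k+1/N)$. Thus $\mathbb E\|\check F_t-F_t\|^2=O(1/k)$, and the average of $\|\check F_t-F_t\|^2$ over $\mathcal T_0$ is $o_P(1)$.

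Each $Q_i\cap\mathcal T_0$ contains a fixed fraction of $\mathcal T_0$. By the Cauchy–Schwarz inequality and (4), the resulting loadings are uniformly consistent. Hence one pair has $R=o_P(\Omega)$. By Lemma 2(a), so does the selected pair $(L,\nu)$.

*Refinement.* By Lemma 1(b), after a rotation, $\theta=\|\nu-\mu\|=o_P(1)$ and $\|L-\Lambda\|_2^2=o_P(\Omega)$. Take $H$ from (10). As the pattern is dense,
$$\max_t\|(L-\Lambda^*)_{[t]}\|^2\le C\|L-\Lambda^*\|_2^2/\Omega=o_P(1).$$
Calibrate successively on $\mathcal T_1,\dots,\mathcal T_J$, keeping $\nu$ fixed. By Lemma 3, the largest row error $\delta_s$ after round $s$ satisfies $\delta_1=o_P(1)$ and $\delta_{s+1}\le\delta_s/2+C\bar\varepsilon$. The final matrix $L$ therefore has $\max_i\|L_i-\Lambda_i^*\|\lesssim\varepsilon$.

Let $\hat\nu$ be the average of $\phi(f_t(L))$ over $\mathcal T_{J+1}$. By (4) and (6), $\|\hat\nu-H\cdot\mu\|\lesssim\varepsilon$. With $B=\hat\nu_2^{-1/2}$, the distance from $BH$ to the orthogonal matrix $(HH^\top)^{-1/2}H$ is $\lesssim\varepsilon$. Hence $(\tilde\Lambda,\tilde\mu)=(LB^{-1},B\cdot\hat\nu)$ satisfies (11) after a rotation. ∎
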